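# Which Losses Make Kernel Methods Consistent with Dependent Observations?

Claude

*Autonomous unpublished manuscript*

## Abstract

Massiani, Trimpe, and Solowjow (2024) proved that support vector machines (SVMs) are consistent when the empirical measure of the data converges weakly to a possibly random limit. Their theorem needs compact input and output sets and a convex, continuously differentiable loss. We prove it on arbitrary Polish spaces, with Hilbert-space valued predictions and without convexity, differentiability, or Lipschitz continuity. We then determine exactly which convex, locally bounded losses always lead to the best risk in the hypothesis space. Apart from a trivial case, they are the losses that are Mosco continuous up to a shift and those of a second class defined by weak continuity. Joint continuity of the loss suffices in finite dimension but not in infinite dimension. We also treat merely measurable losses and kernels under setwise convergence, and give an oracle inequality whose condition on the regularization is sharp.

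## 1 Introduction

Consistency asks that the risk of a learned function approach the best possible value as data accumulate. With dependent observations, such as a trajectory of a dynamical system, one must first say which distribution defines the risk. Massiani et al. (2024) use the weak limit of the empirical measure, which may depend on the trajectory. They call the existence of this limit *empirical weak convergence* (EWC).

Their main result, Theorem 4.3, provides for each EWC process a regularization sequence that makes the SVM consistent. The loss must be convex, locally Lipschitz, and locally bounded, with a jointly continuous gradient. The space of bounded continuous functions on the sample space must be separable, which forces the sample space to be compact. This excludes the hinge loss, quantile regression, and the state space $\mathbb R^d$. The authors leave three questions open: removing separability, treating stronger modes of convergence, and obtaining oracle inequalities.

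We address all three, and we find the exact condition that replaces differentiability. Theorem 4.1 proves consistency on all Polish spaces under either of two continuity conditions on the loss, (M) and (W). It covers nonsmooth, nonconvex, and unbounded losses, and every regularization sequence that vanishes slowly enough. Theorem 4.2 is the converse: a nontrivial, convex, locally bounded loss that satisfies neither condition fails on some deterministic data sequence, *for every vanishing regularization sequence*.

Section 2 fixes notation. Section 3 introduces the two conditions and illustrates them. Section 4 states the main theorems, followed by the results on setwise convergence (Theorem 4.4) and on the speed of regularization (Theorem 4.5). The proofs are in Appendix A, and the convex analysis needed for the converse is in Appendix B.

### 1.1 Related work

**Consistency under dependent sampling.** Steinwart et al. (2009) prove consistency of scalar SVMs with convex losses under a law of large numbers for events, where the limit is deterministic. We adapt their diagonal choice of the regularization sequence. Some dependence of this sequence on the process is unavoidable (Nobel, 1999). Massiani et al. (2024) allow weak convergence, random limits, and Hilbert outputs. EWC processes with a deterministic limit are the Varadarajan processes of Strohriegl and Hable (2016).

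**Robustness of SVMs.** Hable and Christmann (2011) show that, for fixed regularization, the SVM is a weakly continuous function of the distribution. They consider Polish inputs, scalar outputs, and jointly continuous, convex, Lipschitz losses. With a diagonal argument, this already gives consistency under EWC for such losses. Example 3.3 shows that these hypotheses do not suffice for infinite-dimensional outputs. Zhang et al. (2024) treat unbounded scalar losses through gauge functions, which play the role of our envelopes.

**Variational convergence.** Condition (M) is a form of the convergence of Mosco (1969). Sufficient conditions for epi-convergence of expectations under weakly converging measures are due to Lucchetti and Wets (1993), Zervos (1999), and Feinberg et al. (2023). See also Korf and Wets (2001) for ergodic data and Bounja et al. (2026) for convex empirical risk minimization. The part of Lemma A.1 that uses (M) is a standard argument of this literature. To our knowledge, condition (W) and the characterization in Theorem 4.2 are new.

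## 2 Preliminaries and notations

### 2.1 Spaces and processes

Let $\mathcal X$ and $\mathcal Y$ be nonempty Polish spaces, and write $z=(x,y)$ for points of $\mathcal Z=\mathcal X\times\mathcal Y$. Let $\mathcal G$ be a separable real Hilbert space. We denote weak convergence of vectors by $\rightharpoonup$ and of probability measures by $\leadsto$.

A $\mathcal Z$-valued process $Z$ has empirical measures $\eta_n=n^{-1}\sum_{i\le n}\delta_{Z_i}$. It is *EWC in probability* (resp. *a.s.*) if $\eta_n\leadsto J$ in probability (resp. almost surely) for some random probability measure $J$. In several constructions, $k(n)$ is the least integer $k\ge1$ with $n\le k!$.

### 2.2 Losses, kernels, and SVMs

A *loss* is a Borel map $L:\mathcal Z\times\mathcal G\to[0,\infty)$ that is continuous in its last argument. Convexity refers to that argument. The loss is *locally bounded* if it is bounded on $\mathcal Z\times V$ for each bounded $V\subset\mathcal G$. Its *shift* is $\tilde L(z,t)=L(z,t)-L(z,0)$.

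Throughout, $\mathcal H$ is a separable reproducing kernel Hilbert space (RKHS) of Borel functions $\mathcal X\to\mathcal G$. Its kernel $K$ satisfies $\langle f(x),g\rangle=\langle f,K(\cdot,x)g\rangle$. The kernel is *bounded* if $\sup_x\|K(x,x)\|<\infty$. We call it *regular* if $x\mapsto f(x)$ and $x\mapsto K(\cdot,x)g$ are norm continuous for all $f\in\mathcal H$ and $g\in\mathcal G$. The kernels in the theorem of Massiani et al. are bounded and regular.

Set $\Lambda(z,f)=\tilde L(z,f(x))$. An *envelope* is a Borel function $b:\mathcal Z\to[0,\infty)$ such that, for some nondecreasing $h:[0,\infty)\to[0,\infty)$,
$$-b(z)(1+\|f\|)\le\Lambda(z,f)\le b(z)\,h(\|f\|)\qquad\text{for all }z,f.$$
For a bounded kernel, locally bounded losses and Lipschitz losses have constant envelopes. The square loss $\|y-t\|^2$ then has an envelope $C(1+\|y\|)$.

The risk, the best risk in $\mathcal H$, and the approximation error are
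$$\mathcal R_J(f)=\int L(z,f(x))\,dJ(z),\qquad \mathcal R_{J,\mathcal H}=\inf_{f\in\mathcal H}\mathcal R_J(f),$$
$$A(\lambda)=\inf_{g\in\mathcal H}\{\mathcal R_J(g)+\lambda\|g\|^2\}-\mathcal R_{J,\mathcal H}.$$
If $\mathcal R_J(0)<\infty$, then $A(\lambda)\downarrow0$ as $\lambda\downarrow0$. The space $\mathcal H$ is *rich* if $\mathcal R_{J,\mathcal H}$ is the Bayes risk, that is, the infimum over all Borel functions.

A *$\lambda$-SVM solution* at time $n$ is any $f\in\mathcal H$ with
$$\mathcal R_{\eta_n}(f)+\lambda\|f\|^2<\inf_{g\in\mathcal H}\{\mathcal R_{\eta_n}(g)+\lambda\|g\|^2\}+\frac1n.\tag{1}$$
For convex losses, $f_{n,\lambda}$ denotes the unique exact minimizer. No measurable selection is needed, because we bound the excess risk of all solutions by a random variable that converges in the stated sense.

## 3 Two continuity conditions on the loss

### 3.1 Definition and first properties

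**Definition 3.1.** A loss satisfies **(M)** if, whenever $z_k\to z$,

- (M1) $\tilde L(z_k,t_k)\to\tilde L(z,t)$ for all $t_k\to t$;
- (M2) $\liminf_k\tilde L(z_k,t_k)\ge\tilde L(z,t)$ for all $t_k\rightharpoonup t$.

It satisfies **(W)** if, whenever $z_k\to z$, $t_k\to t$, and $u_k\rightharpoonup0$,

- (W1) $\tilde L(z_k,t_k+u_k)-\tilde L(z_k,u_k)\to\tilde L(z,t)$;
- (W2) $\tilde L(z,u_k)\to0$.

Under (M), the learner gains nothing in the limit by adding a weakly vanishing component to its prediction. Under (W) it may gain, but this affects neither the rest of the prediction nor the limit risk.

**Proposition 3.2.**

1. *If $\dim\mathcal G<\infty$, then (M), (W), and joint continuity of $\tilde L$ are equivalent.*
2. *If $L$ is convex and Fréchet differentiable in $t$, with $(z,t)\mapsto\nabla L(z,t)$ continuous, then (M) holds.*
3. *If $\mathcal Y\subset\mathcal G$ is closed and $L(z,t)=\psi(y-t)$, with $\psi\ge0$ continuous and weakly sequentially lower semicontinuous, then (M) holds.*

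Item 2 covers the losses of Massiani et al. Item 3 covers every continuous convex $\psi\geq 0$. It also covers $\psi=\varphi(\|\cdot\|)$ for continuous nondecreasing $\varphi\geq0$, which includes the nonconvex Cauchy and Tukey losses.

### 3.2 Examples and connections

In these examples, $e_0,e_1,\dots$ is the standard basis of $\ell_2$, the set $\overline{\mathbb N}=\{1,2,\dots,\infty\}$ has its compact topology, and $t_\infty:=0$ for $t\in\ell_2$. The sequence $\lambda_n\to0$ is arbitrary.

**Example 3.3** (Joint continuity is not enough). Let $\mathcal X$ be a point, $\mathcal H=\mathcal G=\ell_2$, $\mathcal Y=\overline{\mathbb N}$, and
$$L(y,t)=2|1-t_0-t_y|+|t_0|.$$
This loss is convex, Lipschitz, locally bounded, and jointly continuous, and $\mathcal H$ is rich. The sequence $Y_n=k(n)$ is EWC with limit $\delta_\infty$. At time $n=k!$, the vector $e_k$ has empirical risk at most $2/k$. Hence $t=f_{n,\lambda_n}$ satisfies $|t_0|\le2/k+\lambda_n$. Along these times its risk tends to $2$, while the Bayes risk is $1$.

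**Example 3.4** (Neither condition implies the other). On the same spaces, $L(y,t)=|1-t_0|+|1-t_y|$ satisfies (W). Indeed, each $L(y,\cdot)$ is weakly continuous, and $(t_k)_{y_k}\to0$ when $t_k\to t$ and $y_k\to\infty$. It violates (M2), since $\tilde L(k,e_k)=-1$. Conversely, $\|y-t\|$ with $\mathcal Y$ the closed unit ball of $\ell_2$ satisfies (M) but not (W2).

**Example 3.5** (Regularity of the kernel cannot be dropped). Let $\mathcal X=\overline{\mathbb N}$, and let $\mathcal H$ consist of the functions $x\mapsto w_0+w_x$ with norm $\|w\|_{\ell_2}$. These are continuous, and the kernel is bounded. Use the square loss, and let $Z_n$ alternate between $(k(n),1)$ and $(\infty,0)$. Comparison with $w=e_k$ at time $n=k!$, $k\ge2$, shows that the SVM has $w_0^2/2\le1/k+\lambda_n$. The limit risk, however, is minimal only at $w_0=1/2$.

## 4 Consistency of kernel methods

### 4.1 Consistency of SVMs on Polish spaces

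**Theorem 4.1.** *Let $K$ be regular, let $L$ satisfy (M) or (W), and let $b$ be a continuous envelope. Let $Z$ be EWC in probability (resp. a.s.) with limit $J$. Assume that*
$$\mathcal R_J(0)+Jb<\infty\ \text{ a.s.},\qquad \eta_nb\to Jb\ \text{ in probability (resp. a.s.)}.\tag{2}$$
*Then there is a deterministic positive sequence $\underline\lambda_n\to0$ with the following property. If random variables $\lambda_n\ge\underline\lambda_n$ tend to $0$ in probability (resp. a.s.) and $f_n$ are $\lambda_n$-SVM solutions, then*
$$\mathcal R_J(f_n)\to\mathcal R_{J,\mathcal H}\quad\text{in probability (resp. a.s.)}.\tag{3}$$
*In particular, if $\mathcal H$ is a.s. rich, the risk converges to the Bayes risk.*

For a bounded kernel and a locally bounded loss, $b$ can be taken constant and (2) is automatic. By Proposition 3.2, the theorem therefore contains Theorem 4.3 of Massiani et al. For the square loss with a bounded kernel and unbounded outputs, it suffices that $J$ have a second moment in $y$ and that the empirical means of $\|y\|$ converge to its mean under $J$.

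### 4.2 Characterization of the consistent losses

We now fix a loss $L(y,t)$ that does not depend on the input, and let the input space and the kernel vary. Call $L$ *trivial* if $L(y,0)\le L(y,t)$ for all $y$ and $t$. In that case the zero function is always optimal.

**Theorem 4.2.** *Let $L:\mathcal Y\times\mathcal G\to[0,\infty)$ be a convex, locally bounded loss. The following are equivalent.*

- *(i) For every Polish $\mathcal X$, every bounded regular kernel, and every process that is EWC in probability (resp. a.s.), there is a positive sequence $\lambda_n\to0$ such that $f_n=f_{n,\lambda_n}$ satisfies (3).*
- *(ii) Statement (i) holds for countable compact $\mathcal X$ and deterministic data with a finitely supported limit.*
- *(iii) $L$ satisfies (M), satisfies (W), or is trivial.*

The theorem concerns convergence to the best risk in $\mathcal H$, and the spaces built for the converse need not be rich. Example 3.3 exhibits failure in a rich space. Proposition 3.2 gives a simpler criterion in finite dimension.

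**Corollary 4.3.** *If $\dim\mathcal G<\infty$, a nontrivial, convex, locally bounded loss has property (i) if and only if $(y,t)\mapsto L(y,t)-L(y,0)$ is continuous.*

### 4.3 Setwise convergence

Since Theorem 4.1 holds for every Polish topology, we can adapt the topology to the loss and the kernel. This removes all continuity in the data when the convergence is setwise.

**Theorem 4.4.** *Let each $L(z,\cdot)$ be weakly sequentially lower semicontinuous, as it is when $L$ is convex or $\dim\mathcal G<\infty$. Let $K$ be any kernel and $b$ any envelope. Suppose that a random probability measure $J$ satisfies (2), and that $\eta_n(E)\to J(E)$ in probability (resp. a.s.) for each Borel set $E$. Then the conclusion of Theorem 4.1 holds.*

The setwise hypothesis holds under the law of large numbers for events of Steinwart et al. (2009) and for the empirically strongly converging processes of Massiani et al. By Birkhoff's theorem, it also holds for every stationary process, ergodic or not. There, $J$ is the conditional law of $Z_1$ given the invariant $\sigma$-algebra.

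### 4.4 Speed of regularization

Suppose that a Borel pseudometric $d$ on $\mathcal Z$ satisfies
$$|\Lambda(z,f)-\Lambda(z',f)|\le(1+\|f\|)\,d(z,z').\tag{4}$$
Up to scaling $d$, this holds when $\tilde L$ is jointly Lipschitz and $x\mapsto K(\cdot,x)$ is Lipschitz. Let $\mathcal W_d(Q,Q')$ be the infimum of $\int d\,d\pi$ over couplings $\pi$ of $Q$ and $Q'$. Bounding risk differences by this distance is common in distributionally robust learning (Shafieezadeh-Abadeh et al., 2019). Here it gives a sharp condition on $\lambda_n$.

**Theorem 4.5.** *Assume (4), let $\mathcal R_J$ be finite on $\mathcal H$, and let $\mathcal W_d(\eta_n,J)\le\delta_n<\infty$. Every $\lambda$-SVM solution $f_n$ satisfies*
$$\mathcal R_J(f_n)-\mathcal R_{J,\mathcal H}\le A(2\lambda)+2\delta_n+\frac{\delta_n^2}{2\lambda}+\frac1n.$$
*Thus $\lambda_n\to0$ and $\delta_n^2/\lambda_n\to0$ imply consistency. For each $a\in(0,1)$, there is an instance with the hinge loss, a rich RKHS, and $\mathcal W_d(\eta_n,J)\asymp n^{-a}$, in which a sequence $\lambda_n\to0$ makes $f_{n,\lambda_n}$ consistent only if $n^{-2a}/\lambda_n\to0$.*

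## 5 Conclusion and outlook

Consistency of SVMs under EWC requires neither compactness nor differentiability. For convex, locally bounded losses, Theorem 4.2 says exactly what it does require. We leave open the corresponding characterization for nonconvex losses, and the one obtained when only rich spaces are allowed.

## A Proofs

### A.1 Proofs for Section 3.1

*Proof of Proposition 3.2.* Item 1 holds because weak and norm convergence coincide in finite dimension. Item 3 follows from the continuity of $L$ and from $y_k-t_k\rightharpoonup y-t$.

For item 2, write $\tilde L(z_k,t_k)=\int_0^1\langle\nabla L(z_k,st_k),t_k\rangle\,ds$. If $z_k\to z$ and $t_k\to t$, the points $(z_k,st_k)$ lie in a compact set, and dominated convergence gives (M1). If $t_k\rightharpoonup t$, convexity gives
$$\tilde L(z_k,t_k)\ge\tilde L(z_k,t)+\langle\nabla L(z_k,t),t_k-t\rangle.$$
The last term vanishes because the gradients converge in norm. This proves (M2). ∎

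### A.2 Proofs for Section 4.1

Conditions (M) and (W) make sense for $\Lambda$, with $\mathcal H$ in place of $\mathcal G$. The first step is deterministic.

**Lemma A.1.** *Let $\Lambda$ satisfy (M) or (W) and have a continuous envelope $b$. Let $Q_n\leadsto Q$ and $Q_nb\to Qb$, all these integrals being finite. Set $F_n(f)=Q_n\Lambda(\cdot,f)$ and $F(f)=Q\Lambda(\cdot,f)$. Suppose that $\lambda_n\in[\lambda',\lambda'']\subset(0,\infty)$ and that $f_n$ minimizes $F_n+\lambda_n\|\cdot\|^2$ up to $o(1)$. Then*
$$\limsup_nF(f_n)\le\inf_g\{F(g)+\lambda''\|g\|^2\}.$$

*Proof.* Comparison with $0$ gives $\lambda'\|f_n\|^2\le(1+\|f_n\|)Q_nb+o(1)$, so $(f_n)$ is bounded. Pass to a subsequence that realizes the upper limit and on which $f_n\rightharpoonup f$ and $\lambda_n\to\lambda$. It suffices to show that $f$ minimizes $F+\lambda\|\cdot\|^2$ and that $F(f_n)\to F(f)$.

By Skorokhod's representation theorem, there are $\zeta_n\sim Q_n$ and $\zeta\sim Q$ with $\zeta_n\to\zeta$ a.s. By Scheffé's lemma, $b(\zeta_n)\to b(\zeta)$ in $L_1$. Hence $(\Lambda(\zeta_n,g_n))_n$ is uniformly integrable for every bounded sequence $(g_n)$ in $\mathcal H$.

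Under (M), we obtain $F_n(g)\to F(g)$ for all $g$. Fatou's lemma gives $\liminf_nF_n(f_n)\ge F(f)$. Therefore
$$F(f)+\lambda\limsup_n\|f_n\|^2\le F(g)+\lambda\|g\|^2\qquad\text{for all }g.$$
Taking $g=f$ gives $\limsup_n\|f_n\|\le\|f\|$, so $f_n\to f$ in norm. Both claims follow, since $F$ is continuous by dominated convergence.

Under (W), let $u_n=f_n-f\rightharpoonup0$. By (W1), $F_n(g+u_n)-F_n(u_n)\to F(g)$ for all $g$. We have
$$F_n(f+u_n)+\lambda_n\|f+u_n\|^2\le F_n(g+u_n)+\lambda_n\|g+u_n\|^2+o(1).$$
Subtracting $F_n(u_n)+\lambda_n\|u_n\|^2$ and passing to the limit shows that $f$ is a minimizer. Finally, (W1) with constant $z$ and (W2) give $\Lambda(z,f_n)\to\Lambda(z,f)$ for each $z$. Dominated convergence yields $F(f_n)\to F(f)$. ∎

*Proof of Theorem 4.1.* **Step 1: from $L$ to $\Lambda$.** Let $x_k\to x$. The evaluation operators at the $x_k$ converge strongly, so they are uniformly bounded. Hence $g_k\to g$ in $\mathcal H$ implies $g_k(x_k)\to g(x)$. If only $g_k\rightharpoonup g$, then for each $v\in\mathcal G$,
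$$\langle g_k(x_k),v\rangle=\langle g_k,K(\cdot,x_k)v\rangle\to\langle g(x),v\rangle.$$
Thus $\Lambda$ inherits (M) or (W) from $L$.

**Step 2: regularization bounded away from zero.** For $j\ge1$, let $\Delta_{n,j}$ be the supremum of $\mathcal R_J(f)-\mathcal R_{J,\mathcal H}$ over all pairs $(f,\lambda)$ that satisfy (1) with $\lambda\in[\frac1{j+1},\frac1j]$. Both sides of (1) are continuous in $(f,\lambda)$, the right side being concave in $\lambda$. The risk $\mathcal R_J$ is a.s. continuous on $\mathcal H$. All suprema and infima can therefore be taken over fixed countable dense sets, so $\Delta_{n,j}$ and $A(\lambda)$ are measurable.

Along any subsequence on which $\eta_n\leadsto J$ and $\eta_nb\to Jb$ a.s., Lemma A.1 gives $\limsup_n\Delta_{n,j}\le A(1/j)$ a.s. By the subsequence criterion for convergence in probability, $(\Delta_{n,j}-A(1/j))_+\to0$ in probability (resp. a.s.).

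**Step 3: diagonal choice.** Let $E_{n,j}=\{\Delta_{n,j}>A(1/j)+1/j\}$. Choose $N_1<N_2<\cdots$ such that $\mathbb P[E_{n,j}]\le2^{-j}$ for all $n\ge N_j$. In the almost sure case, require $\mathbb P[\bigcup_{n\ge N_j}E_{n,j}]\le2^{-j}$. Set $\underline\lambda_n=1/j$ for $N_j\le n<N_{j+1}$, and $\underline\lambda_n=1$ for $n<N_1$.

Fix an integer $m\ge1$. If $n\ge N_1$ and $\underline\lambda_n\le\lambda_n\le1/m$, then $j=\lfloor1/\lambda_n\rfloor$ satisfies $j\ge m$ and $N_j\le n$. Hence the excess risk of $f_n$ is at most $A(1/m)+1/m$ outside the event
$$\{\lambda_n>1/m\}\ \cup\bigcup_{j\ge m:\ N_j\le n}E_{n,j}.$$
The union over $j$ has probability at most $2^{1-m}$. In the almost sure case, this remains true after a further union over $n$. Letting $n\to\infty$ and then $m\to\infty$ proves (3). ∎

### A.3 Proofs for Section 4.2

Here $L$ is as in Theorem 4.2. By convexity and local boundedness, $L(y,\cdot)$ is Lipschitz on each ball, uniformly in $y$.

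We first turn consistency into a statement about finite-dimensional convex functions. A *test* consists of an integer $m$, a finite set $I$ and, for each $i\in I$, a weight $p_i>0$, a convergent sequence $y_{ik}\to y_{i\infty}$ in $\mathcal Y$, a linear map $a_i:\mathbb R^m\to\mathcal G$, and a sequence $u_{ik}\rightharpoonup0$ in $\mathcal G$. For $(\theta,c)\in\mathbb R^m\times\mathbb R$, set
$$T_k(\theta,c)=\sum_ip_iL(y_{ik},a_i\theta+cu_{ik}),\qquad T^\circ(\theta)=\sum_ip_iL(y_{i\infty},a_i\theta).$$

**Lemma A.2.** *Assume (ii), and consider a test for which $T_k$ converges pointwise to a coercive function $T$.*

1. *Some minimizer $(\theta,c)$ of $T$ is such that $\theta$ minimizes $T^\circ$.*
2. *If (W2) fails, this minimizer can be chosen with $c\le1/2$.*

*If all $u_{ik}$ vanish, item 1 holds with the variable $c$ deleted throughout.*

*Proof.* Let $\ell_2$ have basis $e_1,e_2,\dots$, and let $\Pi_k$ project onto the span of $e_1,\dots,e_{k-1}$. Fix $y^*\in\mathcal Y$ and a bounded operator $B:\ell_2\to\mathcal G$. For item 1, any choice will do. Set $\nu(t)=L(y^*,t)+L(y^*,-t)$, so that $\nu\ge\nu(0)$ by convexity.

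*The kernel.* Let $I'=I\sqcup\{+,-\}$ and $\mathcal X=I'\times\overline{\mathbb N}$. For $w=(\theta,\xi)\in\mathbb R^m\oplus\ell_2$, define
$$U_{(i,k)}w=a_i\theta+\xi_ku_{ik},\qquad U_{(i,\infty)}w=a_i\theta,$$
$$U_{(\pm,k)}w=\pm B\Pi_k\xi,\qquad U_{(\pm,\infty)}w=\pm B\xi.$$
These operators are uniformly bounded. Both $U_x$ and $U_x^*$ are strongly continuous in $x$, because $\xi_k\to0$, $u_{ik}\rightharpoonup0$, and $\Pi_k\to\mathrm{Id}$ strongly. The functions $f_w(x)=U_xw$ form the RKHS of $K(x,x')=U_xU_{x'}^*$, with $\|f_w\|\le\|w\|$ and $K(\cdot,x)g=f_{U_x^*g}$. So $K$ is bounded and regular.

*The data.* Set $p_\pm=1$, $y_{\pm k}=y^*$, and $p=\sum_{i\in I'}p_i$. For $k\in\overline{\mathbb N}$, let
$$z_{ik}=((i,k),y_{ik}),\qquad J_k=p^{-1}\sum_{i\in I'}p_i\delta_{z_{ik}}.$$
Fix a sequence $(i_n)$ in $I'$ in which each $i$ has limiting frequency $p_i/p$, and let $Z_n=z_{i_n,k(n)}$. Since $z_{ik}\to z_{i\infty}$, we have $\eta_n\leadsto J:=J_\infty$. Since $(k-1)!/k!\to0$, there are $\rho_k\to0$ in $[0,1]$ with $\eta_{k!}\ge(1-\rho_k)J_k$.

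*The solutions.* Take $(\lambda_n)$ from (ii). Write the SVM at time $k!$ as $f_k=f_{(\theta_k,\xi^k)}$, and set $c_k=\xi^k_k$. Let $(\theta^*,c^*)$ minimize $T$, and let $g_k=f_{(\theta^*,c^*e_k)}$. The norms and the losses of the $g_k$ are uniformly bounded. Optimality of $f_k$ therefore gives
$$(1-\rho_k)\mathcal R_{J_k}(f_k)\le\mathcal R_{\eta_{k!}}(g_k)+\lambda_{k!}\|g_k\|^2\le\mathcal R_{J_k}(g_k)+o(1).$$
Now $p\mathcal R_{J_k}(f_k)\ge T_k(\theta_k,c_k)+\nu(0)$. Since $\Pi_ke_k=0$, we also have $p\mathcal R_{J_k}(g_k)=T_k(\theta^*,c^*)+\nu(0)$. Hence $\limsup_kT_k(\theta_k,c_k)\le\min T$. By Lemma B.1, $(\theta_k,c_k)$ has a cluster point $(\theta,c)$ that minimizes $T$.

The limit risk separates: $p\mathcal R_J(f_k)=T^\circ(\theta_k)+\nu(B\xi^k)$ and $p\mathcal R_{J,\mathcal H}=\inf T^\circ+\nu(0)$. Consistency thus forces
$$T^\circ(\theta_k)\to\inf T^\circ,\qquad\nu(B\xi^k)\to\nu(0).$$
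The first limit proves item 1. When all $u_{ik}$ vanish, the same proof applies with $c^*=0$ and $c_k$ ignored.

If (W2) fails, take $y^*$, $B_0$, and $C$ from Lemma B.3, and run the construction with $B=\kappa B_0$, where $\kappa>2(C+\nu(0))$. Then $\kappa c_k-C\le\nu(B\xi^k)\to\nu(0)$, so $c\le1/2$. ∎

*Proof of Theorem 4.2.* If $L$ is trivial, then $f_{n,\lambda}=0$ is optimal for every $J$. Together with Theorem 4.1, this gives (iii)⇒(i). The implication (i)⇒(ii) is immediate.

Assume (ii), and let $L$ be nontrivial. Choose $\bar y$ and $e$ such that $\phi(s)=L(\bar y,se)$ satisfies $\phi(1)<\phi(0)$. Let $\mathcal C(\phi)$ be as in Lemma B.2. Any member of $\mathcal C(\phi)$, applied to a coordinate of $\theta$, can be added to a test by using terms with constant label $\bar y$ and $u_{ik}=0$. Fix $\psi\in\mathcal C(\phi)$ with unique minimizer $1$.

**Step 1: (M1) holds.** Otherwise, by the uniform Lipschitz bound, there are $y_k\to y$ and $t$ with $\tilde L(y_k,t)\not\to\tilde L(y,t)$. Set $g(s)=L(y,st)$. Along a suitable subsequence, $L(y_k,st)$ converges to a convex function $\bar g(s)$ with $\bar g(1)-\bar g(0)\ne g(1)-g(0)$. Take $\chi$ from Lemma B.2(b). The test $T_k(s)=L(y_k,st)+\chi(s)$ has $T=\bar g+\chi$ and $T^\circ=g+\chi$. These have no common minimizer, contradicting Lemma A.2.

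It remains to prove (W) when (M2) fails. We use this failure to force the learner to adopt a weakly vanishing component of our choice.

**Step 2: forcing $c$ close to $1$.** By (M1) and the failure of (M2), there are $y_k\to y$, $t$, and $u_k\rightharpoonup0$ with $\liminf_k[L(y_k,t+u_k)-L(y_k,t)]<0$. Along a subsequence,
$$L(y_k,rt+cu_k)\to F(r,c),\qquad F(1,1)<F(1,0).$$
Lemma B.2(a), applied to $F(1,\cdot)$, gives a finite sum $E(r,c)=\sum_jq_jF(r,\beta_jc)$ with $q_j>0$ such that $E(1,\cdot)$ has unique minimizer $1$.

Now let $y'_k\to y'$, $t'\in\mathcal G$, and $u_k'\rightharpoonup0$ be arbitrary. Pass to a subsequence along which $L(y'_k,st'+cu'_k)\to G(s,c)$, and set $g(s)=L(y',st')$. Let $\chi\in\mathcal C(\phi)$ be coercive. For each $\varepsilon>0$, these ingredients form a test with $\theta=(r,s)$ and
$$T(r,s,c)=\psi(r)+\varepsilon E(r,c)+\varepsilon^2\big(G(s,c)+\chi(s)\big),$$
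$$T^\circ(r,s)=\psi(r)+\varepsilon\sum_jq_jL(y,rt)+\varepsilon^2\big(g(s)+\chi(s)\big).$$
The convex function $T$ is coercive. Otherwise it would be bounded on a half-line starting at $(1,0,0)$. All terms are nonnegative and $\psi,\chi$ are coercive, so $r$ and $s$ would be constant on that half-line. This contradicts the coercivity of $E(1,\cdot)$.

Lemma A.2 gives a minimizer $(r_\varepsilon,s_\varepsilon,c_\varepsilon)$ of $T$ such that $s_\varepsilon$ minimizes $g+\chi$. Comparison with $(1,0,1)$ yields
$$\psi(r_\varepsilon)-\psi(1)+\varepsilon\big(E(r_\varepsilon,c_\varepsilon)-E(1,1)\big)\le\varepsilon^2\big(G(0,1)+\chi(0)\big).$$
Let $\varepsilon\to0$. Since $E\ge0$, we get $\psi(r_\varepsilon)\to\psi(1)$, so $r_\varepsilon\to1$. Since $\psi\ge\psi(1)$, we also get $\limsup E(r_\varepsilon,c_\varepsilon)\le E(1,1)$. Lemma B.1, applied to $E(r_\varepsilon,\cdot)$, then gives $c_\varepsilon\to1$.

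**Step 3: (W) holds.** If (W2) failed, Lemma A.2 would let us choose $c_\varepsilon\le1/2$ for every $\varepsilon$, contradicting Step 2. So (W2) holds.

Next, $s_\varepsilon$ minimizes $G(\cdot,c_\varepsilon)+\chi$ and lies in the compact set of minimizers of $g+\chi$. Any cluster point of $s_\varepsilon$ therefore minimizes both $G(\cdot,1)+\chi$ and $g+\chi$. This is true for every coercive $\chi\in\mathcal C(\phi)$, so $G(\cdot,1)-g$ is constant by Lemma B.2(b). Evaluating at $s=1$ and $s=0$ gives
$$L(y'_k,t'+u'_k)-L(y'_k,u'_k)\to\tilde L(y',t')$$
along the chosen subsequence. Every subsequence has such a further subsequence, so the full sequence converges. The uniform Lipschitz bound allows $t'$ to be replaced by $t'_k\to t'$, which proves (W1). ∎

### A.4 Proofs for Section 4.3

We use Theorem 13.11 of Kechris (1995): a Borel map from a Polish space to a second countable space is continuous for some finer Polish topology with the same Borel sets.

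*Proof of Theorem 4.4.* The closed balls of $\mathcal H$ centered at $0$ are weakly compact and weakly metrizable. For each integer radius, fix a countable base of nonempty sets for the weak topology of that ball, and let $\mathcal U$ be the union of these bases. Let $\mathcal V$ be a countable base of open balls for the norm topology. For $U\in\mathcal U$ and $V\in\mathcal V$, set
$$m_U(z)=\inf_{f\in U}\Lambda(z,f),\qquad M_V(z)=\sup_{f\in V}\Lambda(z,f).$$
These functions are finite by the envelope bound. They are Borel because $\Lambda(z,\cdot)$ is continuous and $\mathcal H$ is separable. Give $\mathcal Z$ a finer Polish topology with the same Borel sets for which $b$ and all $m_U$, $M_V$ are continuous.

Let $z_k\to z$ in this topology and $f_k\rightharpoonup f$. Choose one of the closed balls above that contains all $f_k$. For each of its basic sets $U\ni f$, we have $\liminf_k\Lambda(z_k,f_k)\ge m_U(z)$. By weak lower semicontinuity, the supremum of $m_U(z)$ over these $U$ is $\Lambda(z,f)$. If $f_k\to f$, then likewise $\limsup_k\Lambda(z_k,f_k)\le\inf_{V\ni f}M_V(z)=\Lambda(z,f)$. So $\Lambda$ satisfies (M).

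Take a countable base of the new topology that is closed under finite unions. If $\eta_n(E)\to J(E)$ for all its members, then $\liminf_n\eta_n(O)\ge J(O)$ for every open $O$, and so $\eta_n\leadsto J$. In the almost sure case, this happens with probability one. In the other case, a diagonal extraction shows that it happens a.s. along a further subsequence of any subsequence. Thus $Z$ is EWC for the new topology, and Steps 2 and 3 of the proof of Theorem 4.1 apply. ∎

### A.5 Proofs for Section 4.4

*Proof of Theorem 4.5.* Write $F_n(f)=\eta_n\Lambda(\cdot,f)$ and $F(f)=J\Lambda(\cdot,f)$. By (4), $|F_n(f)-F(f)|\le\delta_n(1+\|f\|)$. With (1), this gives, for every $g\in\mathcal H$,
$$F(f_n)\le F(g)+\lambda\|g\|^2+\delta_n\|g\|+2\delta_n+\big(\delta_n\|f_n\|-\lambda\|f_n\|^2\big)+\frac1n.$$
Apply $\delta_nr\le\lambda r^2+\delta_n^2/(4\lambda)$ twice and minimize over $g$ to obtain the inequality.

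For sharpness, take $\mathcal X=[0,1]$, $\mathcal Y=\{\pm1\}$, $L(y,t)=(1-yt)_+$, and $K(x,x')=1+xx'$. Then $f(x)=w_0+w_1x$ has norm $|w|$, and (4) holds with $d=|x-x'|+2|y-y'|$. Let $Z_i=(0,-1)$ if $3$ divides $i$, and $Z_i=(i^{-a},1)$ otherwise. The limit is $J=\frac13\delta_{(0,-1)}+\frac23\delta_{(0,1)}$, and
$$\tfrac23n^{-a}\le\mathcal W_d(\eta_n,J)\le\frac1n\sum_{i\le n}i^{-a}+\frac4n=O(n^{-a}).$$
The space $\mathcal H$ is rich, and consistency is equivalent to $w_0\to1$.

Suppose that the SVM is consistent and that $\lambda_n\le Cn^{-2a}$ for infinitely many $n$. Take such an $n$ large enough that $w_0>0$, and set $q_n=\lfloor n/3\rfloor/n$. Moving $w$ in the direction $(-1,n^a)$ does not decrease the prediction at any point with label $1$. It decreases the contribution of the other points to the empirical risk at rate $q_n$. Optimality gives $q_n\le2\lambda_n(n^aw_1-w_0)$, and hence $n^{-a}w_1\ge q_n/(2C)$.

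For large $n$, every point with label $1$ therefore has prediction at least $w_0+q_n/(2C)>1$. Lowering $w_0$ slightly then strictly decreases the objective, a contradiction. ∎

## B Auxiliary results on convex functions

We use the following facts about finite convex functions on $\mathbb R^m$ (Rockafellar, 1970, Theorems 10.8 and 10.9 and Corollary 8.7.1). Pointwise convergence to a finite limit is locally uniform. A pointwise bounded sequence has a pointwise convergent subsequence. A function with a unique minimizer is *coercive*, meaning that its sublevel sets are bounded.

**Lemma B.1.** *Let finite convex functions $T_k$ on $\mathbb R^m$ converge pointwise to a finite coercive function $T$. If $\limsup_kT_k(v_k)\le\min T$, then $(v_k)$ is bounded and its cluster points minimize $T$.*

*Proof.* Choose a sphere around $0$ on which $T\ge T(0)+2$. For large $k$, we have $T_k\ge T_k(0)+1$ on this sphere, and by convexity also outside it. So $v_k$ eventually lies inside. Locally uniform convergence gives the second claim. ∎

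**Lemma B.2.** *Let $\phi:\mathbb R\to[0,\infty)$ be convex with $\phi(1)<\phi(0)$. Let $\mathcal C(\phi)$ be the set of finite sums of functions $s\mapsto q\phi(\beta s)$ with $q>0$ and $\beta\in\mathbb R$.*

- *(a) Some $\psi\in\mathcal C(\phi)$ has unique minimizer $1$.*
- *(b) If $g,\bar g:\mathbb R\to[0,\infty)$ are convex and $g-\bar g$ is not constant, there is a coercive $\chi\in\mathcal C(\phi)$ such that $g+\chi$ and $\bar g+\chi$ have no common minimizer.*

*Proof.* (a) By convexity, $\phi$ is strictly decreasing on $(-\infty,0]$ and tends to $\infty$ at $-\infty$. For $\alpha>0$, the function $\psi_\alpha(s)=\phi(s)+\alpha\phi(-s)$ is thus coercive, and its minimizers form a compact interval $I_\alpha$. For small $\alpha$, we have $\psi_\alpha(1)<\phi(0)\le\psi_\alpha(s)$ for all $s\le0$, so $I_\alpha\subset(0,\infty)$.

For $\alpha\ne\alpha'$, the difference $\psi_\alpha-\psi_{\alpha'}$ is strictly monotone on $(0,\infty)$. Hence two such intervals share at most one point, and only countably many are nondegenerate. Choose $\alpha$ with $I_\alpha=\{\beta\}$, $\beta>0$, and set $\psi(s)=\psi_\alpha(\beta s)$.

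(b) Convex functions are locally absolutely continuous, so there is $s_0\ne0$ at which $g$ and $\bar g$ have different derivatives. Choose $\sigma\ne0$ such that $-\sigma$ lies strictly between them. The function $\phi$ has a negative derivative at some negative point and at some positive point. For one of these points $s_1$ and a suitable $q>0$, the function $\chi_0(s)=q\phi(s_1s/s_0)$ satisfies $\chi_0'(s_0)=\sigma$.

Let $\chi=\chi_0+\varepsilon\psi$ with $\varepsilon>0$ small. It is coercive. At $s_0$, both one-sided derivatives are positive for one of $g+\chi$ and $\bar g+\chi$, and both are negative for the other. Their minimizers therefore lie strictly on opposite sides of $s_0$. ∎

**Lemma B.3.** *If a convex, locally bounded loss $L(y,t)$ violates (W2), there are $y^*\in\mathcal Y$, $C>0$, and a bounded operator $B_0:\ell_2\to\mathcal G$ such that $L(y^*,B_0\xi)\ge\xi_k-C$ for all $\xi$ and $k$.*

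*Proof.* Each $L(y,\cdot)$ is weakly lower semicontinuous. So the failure of (W2) gives $y^*$, $\gamma>0$, and $u_k\rightharpoonup0$ with $L(y^*,u_k)\ge L(y^*,0)+\gamma$. Choose subgradients $v_k$ of $L(y^*,\cdot)$ at $u_k$. They are bounded, and with $C=\sup_k\langle v_k,u_k\rangle$ they satisfy
$$\langle v_k,u_k\rangle\ge\gamma,\qquad L(y^*,t)\ge\langle v_k,t\rangle-C\quad\text{for all }t.$$

Pass to a subsequence with $v_k\rightharpoonup v$. Let $P$ be the orthogonal projection onto $v^\perp$, and set $d_k=Pv_k$. Then $d_k\rightharpoonup0$ and $v_k-d_k\to v$ in norm. It follows that $\liminf_k\langle d_k,u_k\rangle\ge\gamma$. After a further extraction, there is thus $\delta>0$ with
$$\|d_k\|^2\ge\delta\ \text{ for all }k,\qquad\sum_{j\ne k}\langle d_j,d_k\rangle^2\le\delta^2/4.$$
The Gram matrix $\Gamma=(\langle d_j,d_k\rangle)_{j,k}$ is therefore bounded and boundedly invertible on $\ell_2$. The operator $D\xi=\sum_k\xi_kd_k$ is bounded, and $D^*D=\Gamma$.

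Set $B_0=D\Gamma^{-1}$. Its range lies in $v^\perp$, so $\langle v_k,B_0\xi\rangle=\langle d_k,B_0\xi\rangle=\xi_k$. The lower bound on $L(y^*,\cdot)$ gives the claim. ∎
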